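# Contraction Order in Quaternion Gaussian Probes for Tensor Frobenius-Norm Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quaternion Gaussian probe estimates the squared Frobenius norm of a real order-$d$ tensor by contracting $d-1$ modes in turn. Quaternions do not commute, so each order of the modes defines a different estimator. In this paper, we determine how much the order matters and which order to use. For every tensor and every order, a quaternion sample precedes a complex sample, and a complex sample precedes a real sample, in the convex order. Nevertheless, reordering can change the second moment by a factor $(4/3)^{d+o(d)}$, and this rate is sharp. Relative to full pooling of the same real Gaussian vectors, a uniformly random order has worst-case loss $\Theta((6/5)^d)$, which no rule for choosing the order improves. At an equal budget of Gaussian vectors, every fixed order loses to real and complex probes on some tensor when $d\ge3$. In contrast, a random order is at least as good as complex probes on every tensor of order $d$ if and only if $d\notin\{3,4\}$. Octonion multiplication supplies the two exceptions.

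**Key words.** tensor Frobenius norm, quaternion Gaussian probe, contraction order, convex order, majorization

**MSC (2020).** 15A69, 60E15, 65F35

## 1 Introduction

When a tensor $\mathcal A\in\mathbb R^{n_1\times\cdots\times n_d}$ is available only through contractions, $\|\mathcal A\|_F^2$ can be estimated by contracting modes $2,\dots,d$ with random vectors. Chen, Sun, and Xi [7] proposed quaternion Gaussian vectors for this task. They obtained the worst-case relative variance $(3/2)^{d-1}-1$, compared with $2^{d-1}-1$ and $3^{d-1}-1$ for complex and real vectors. For rank-one tensors, they showed that the advantage over real probes survives at an equal budget of real Gaussian vectors.

Their estimator multiplies the quaternion factors in one fixed order. On rank-one and orthogonal canonical polyadic (CP) tensors, where they compute the variance exactly, this choice has no effect, because only the moduli of the factors enter. This suggests the question studied here: *how does the accuracy on a general tensor depend on the order of the contractions, and which order should be used?*

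Real and complex product probes were analyzed by Bujanović and Kressner [4] and by Meyer and Avron [9], who expressed variances through partial traces and partial transposes. Gaussian tensor-train probes are studied in [5, 6, 12], and Camaño et al. [6] compute their exact fourth moments. The passage from real to complex to quaternion Gaussians goes back to Barvinok's permanent estimators [1], and products symmetrized over all orders appear in [2, 10]. We are not aware of earlier results on the choice of order for quaternion probes, or of a convex ordering of the three fields for each tensor.

Put $m=d-1$. Let $Y_{\mathbb R}$ and $Y_{\mathbb C}$ denote one real and one complex sample. Let $Y_\pi$ be one quaternion sample with order $\pi$, and $Y_{\rm sh}$ one with a uniformly random order. Our benchmark $Y_{\rm pool}$ averages all $4^m$ real contractions that can be formed from the components of a quaternion probe. We prove the following.

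1. *Comparison of the fields.* For every tensor and every order,
$$Y_{\rm pool}\le_{\rm cx}Y_\pi\le_{\rm cx}Y_{\mathbb C}\le_{\rm cx}Y_{\mathbb R}.$$

2. *Fixed orders.* We have $\mathbb EY_\pi^2\le(4/3)^{m-1}\,\mathbb EY_{\rm pool}^2$. On the quaternion multiplication tensor this is sharp up to a constant, and two orders differ by a factor of at least $(4/3)^m/(2d)$.

3. *Random orders.* We have $\mathbb EY_{\rm sh}^2\le5(6/5)^m\,\mathbb EY_{\rm pool}^2$. On the complex multiplication tensor, every order loses a factor of at least $\frac34(6/5)^m$.

4. *Equal budget for all tensors.* The inequality $\operatorname{Var}Y_{\rm sh}\le\frac12\operatorname{Var}Y_{\mathbb C}$ holds for all tensors of order $d$ exactly when $d\notin\{3,4\}$. Moreover, $\operatorname{Var}Y_{\rm sh}\le(\frac14+\frac{10}d)\operatorname{Var}Y_{\mathbb R}$. The constants $\frac12$ and $\frac14$ are best possible.

Section 2 defines the estimators and proves the convex ordering. Section 3 gives the exact second moments and a monotonicity lemma. Sections 4 and 5 treat fixed and random orders, Section 6 gives the equal-budget comparison, and Section 7 concludes.

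## 2 Estimators and their convex order

Write $\iota_0,\dots,\iota_3$ for the quaternion units $1,\mathbf i,\mathbf j,\mathbf k$. For $j=2,\dots,d$, let $\mathbf x_j=\frac12\sum_{l=0}^3\mathbf q_{j,l}\,\iota_l$, where the $\mathbf q_{j,l}\in\mathbb R^{n_j}$ are independent standard Gaussian vectors. For an order $\pi=(\pi_1,\dots,\pi_m)$ of the modes $2,\dots,d$, define
$$Y_\pi=\sum_{i_1}\Big|\sum_{i_2,\dots,i_d}\mathcal A_{i_1\cdots i_d}\,(\mathbf x_{\pi_1})_{i_{\pi_1}}\cdots(\mathbf x_{\pi_m})_{i_{\pi_m}}\Big|^2 .$$
The estimator of [7] uses $\pi=(d,\dots,2)$. The samples $Y_{\mathbb R}$ and $Y_{\mathbb C}$ are defined in the same way with standard real and complex Gaussian vectors. The pooled sample is
$$Y_{\rm pool}=4^{-m}\sum_{l_2,\dots,l_d}\big\|\mathcal A\times_2\mathbf q_{2,l_2}\cdots\times_d\mathbf q_{d,l_d}\big\|_2^2 .$$

**Algorithm 1.** Shuffled quaternion estimation.

1. **Input:** a contraction oracle for $\mathcal A$ and a sample count $N$.
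2. For each sample, independently draw the probes and a uniformly random order $\pi$, and evaluate $Y_{\rm sh}:=Y_\pi$.
3. **Return:** the mean of the $N$ samples.

All these samples have mean $\|\mathcal A\|_F^2$ by isotropy, so it suffices to study one sample. We write $Y\le_{\rm cx}Y'$ if $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$ for every convex $\varphi$.

**Theorem 2.1 (Convex order).** *For every real tensor and every $\pi$,*
$$Y_{\rm pool}\le_{\rm cx}Y_\pi\le_{\rm cx}Y_{\mathbb C}\le_{\rm cx}Y_{\mathbb R}.$$

*Proof.* Fix a convex $\varphi$. For $\beta\in\{1,2,4\}$, put $\Phi_\beta(\lambda)=\mathbb E\varphi(\sum_i\lambda_iZ_i)$, where the $Z_i$ are independent copies of $\chi^2_\beta/\beta$. This function is symmetric and convex, hence increasing in the majorization order $\prec$. If $M$ is a matrix and $\mathbf x$ a standard Gaussian vector over the field of real dimension $\beta$, unitary invariance gives $\mathbb E\varphi(\|M\mathbf x\|^2)=\Phi_\beta(\lambda(M^*M))$.

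We use two classical relations for the decreasingly ordered spectra of positive semidefinite matrices, padded with zeros [8, Chapter 9]:
$$(\lambda(S_1),\lambda(S_2))\prec\lambda(S_1+S_2)\prec\lambda(S_1)+\lambda(S_2).\tag{2.1}$$
They extend to quaternion matrices through the complex representation.

*First inequality.* Condition on all probes except the rightmost one, $\mathbf x=\frac12\sum_l\mathbf q_l\iota_l$. Then $Y_\pi=\|M\mathbf x\|^2$ for a quaternion matrix $M$. Put $G=M^*M$ and
$$Y'=\frac14\sum_l\|M\mathbf q_l\|^2=\frac14\sum_l\mathbf q_l^T(\operatorname{Re}G)\mathbf q_l,\qquad \operatorname{Re}G=\frac14\sum_l\bar\iota_lG\iota_l .\tag{2.2}$$
By (2.1), $\lambda(\operatorname{Re}G)\prec\lambda(G)$. Since $\mathbb E(\varphi(Y')\mid M)=\Phi_4(\lambda(\operatorname{Re}G))$, we get $Y'\le_{\rm cx}Y_\pi$.

Given the $\mathbf q_l$, the variable $Y'$ is a quaternion sample of a real tensor of order $d-1$. That tensor is obtained by applying $\frac12[\mathbf q_0,\dots,\mathbf q_3]^T$ in mode $\pi_m$ and merging the new index with mode 1. Its pooled sample is $Y_{\rm pool}$, so induction applies.

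*Second inequality.* Represent quaternions by complex $2\times2$ matrices. For a complex tensor $\mathcal A$ and a unit vector $u\in\mathbb C^2$, define $Y(\mathcal A,u)$ by replacing each $|F|^2$ in the definition of $Y_\pi$ with $\|Fu\|^2$. For real $\mathcal A$, this equals $Y_\pi$. We show by induction on $d$ that $Y(\mathcal A,u)\le_{\rm cx}Y_{\mathbb C}(\mathcal A)$. Both sides equal $\|\mathcal A\|_F^2$ when no mode is contracted.

A standard quaternion Gaussian maps $u$ to a complex Gaussian vector with covariance $I/2$. Hence, given all probes except the rightmost one,
$$Y(\mathcal A,u)=\tfrac12\|M_1\mathbf z+M_2\mathbf z'\|^2,\qquad \|M_r\mathbf z\|^2=Y(\mathcal A\times_{\pi_m}\mathbf z,\,u_r).$$
Here $\mathbf z,\mathbf z'$ are independent standard complex Gaussian vectors and $u_1,u_2$ is the standard basis of $\mathbb C^2$. With $S_r=M_rM_r^*$, (2.1) and convexity give
$$\Phi_2\big(\lambda(\tfrac12S_1+\tfrac12S_2)\big)\le\tfrac12\Phi_2(\lambda(S_1))+\tfrac12\Phi_2(\lambda(S_2)).$$
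Apply the induction hypothesis to $\mathcal A\times_{\pi_m}\mathbf z$, and average over $\mathbf z$.

*Third inequality.* Replace the complex probes by real probes one at a time. Given the other probes, the sample is $\mathbf z^*G\mathbf z$ before the replacement and $\mathbf q^T(\operatorname{Re}G)\mathbf q$ after it. Put $\lambda=\lambda(G)$. Since $\operatorname{Re}G=\frac12(G+\bar G)$, (2.1) gives
$$\Phi_2(\lambda)=\Phi_1(\lambda/2,\lambda/2)\le\Phi_1(\lambda(\operatorname{Re}G)).\qquad\square$$

Thus noncommutativity never improves on real pooling, and no order makes a quaternion sample worse than a single complex sample.

## 3 General tensors: exact second moments and monotonicity

We begin with the quartic invariants that determine the variances. For a coloring $\sigma\in\{0,1,2\}^d$, let $T_\sigma=T_\sigma(\mathcal A)$ be the full contraction of four copies of $\mathcal A$ in which the indices of mode $j$ are paired as $12|34$, $13|24$, or $14|23$, according as $\sigma_j=0$, $1$, or $2$. Permuting the copies permutes the colors. Hence $T_\sigma$ depends only on the partition of $[d]=\{1,\dots,d\}$ into color classes.

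For $K\subseteq[d]$, let $A_{(K)}$ be the unfolding with row modes $K$, and set
$$B_K=A_{(K)}A_{(K)}^T,\qquad P_K=\|B_K\|_F^2=P_{K^c}.$$
The partial transposes $\Gamma_j$, $j\in K$, are commuting orthogonal involutions. Let $b_{K,J}\ge0$ be the squared norm of the component of $B_K$ on which $\Gamma_j=-1$ exactly for $j\in J$. Then $\sum_Jb_{K,J}=P_K$. Also $b_{K,J}=0$ for odd $|J|$, because $B_K$ is symmetric.

If $\sigma$ equals $0$ off $K$, $2$ on $V\subseteq K$, and $1$ on $K\setminus V$, then
$$T_\sigma=\Big\langle B_K,\prod_{j\in V}\Gamma_jB_K\Big\rangle=\sum_{J\subseteq K}(-1)^{|J\cap V|}b_{K,J},\qquad |T_\sigma|\le P_K.\tag{3.1}$$
For $a^1,\dots,a^d\in\mathbb R^3$, define the multilinear form
$$\mathsf T(a^1,\dots,a^d)=\sum_\sigma T_\sigma\prod_ja^j_{\sigma_j}.$$
Let $e_0,e_1,e_2$ be the standard basis of $\mathbb R^3$, and put $p=(1,\frac14,\frac14)$.

**Theorem 3.1 (Exact second moments).** *Let $c_\pi(\sigma)$ count the color changes in the cyclic sequence $\sigma_1,\sigma_{\pi_1},\dots,\sigma_{\pi_m}$, and put $w_\pi(\sigma)=(-\frac12)^{c_\pi(\sigma)}$. Then*
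$$\mathbb EY_\pi^2=\sum_{\sigma_1=0}w_\pi(\sigma)T_\sigma,\qquad \mathbb EY_{\rm pool}^2=\mathsf T(e_0,p,\dots,p),$$
$$\mathbb EY_{\mathbb R}^2=\sum_{\sigma_1=0}T_\sigma,\qquad \mathbb EY_{\mathbb C}^2=\sum_{K\subseteq\{2,\dots,d\}}P_K .$$

*Proof.* Let $\mathcal Q$ be a real order-$d$ tensor of unit norm, and let $Y$ be the squared norm of the matrix with entries
$$\sum_{i_2,\dots,i_d}\ \sum_{l_2,\dots,l_d}\mathcal A_{i_1\cdots i_d}\,\mathcal Q_{l_1\cdots l_d}\prod_{j\ge2}(\mathbf q_{j,l_j})_{i_j}.$$
Wick's formula gives
$$\mathbb EY^2=\sum_{\sigma_1=0}T_\sigma(\mathcal A)\,T_\sigma(\mathcal Q).\tag{3.2}$$
The real sample corresponds to $\mathcal Q=1$. The pooled sample corresponds to the tensor whose first unfolding is $2^{-m}I_{4^m}$. This proves those two formulas. The complex formula follows from the complex Wick formula, which allows only two pairings in each mode.

The sample $Y_\pi$ corresponds to the normalized tensor $\mathcal Q_\pi$ of the real multilinear map
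$$(y_2,\dots,y_d)\mapsto y_{\pi_1}\cdots y_{\pi_m}$$
on $\mathbb H$, with the output in mode 1. It remains to show that $T_\sigma(\mathcal Q_\pi)=w_\pi(\sigma)$.

In the $2\times2$ representation, $\delta=\frac14\sum_l\iota_l\otimes\iota_l$ is the orthogonal projector onto $\epsilon=(u_1\otimes u_2-u_2\otimes u_1)/\sqrt2$. Moreover, $\operatorname{tr}(\delta(y\otimes y'))=\langle y,y'\rangle$ for quaternions $y,y'$. Let $\Pi_c$ be $\delta\otimes\delta$ acting on the two pairs of pairing $c$. Summing over the indices mode by mode gives
$$T_\sigma(\mathcal Q_\pi)=\operatorname{tr}\big(\Pi_{\sigma_1}\Pi_{\sigma_{\pi_1}}\cdots\Pi_{\sigma_{\pi_m}}\big).\tag{3.3}$$
Here $\Pi_c=v_cv_c^T$, where
$$v_0=\epsilon_{12}\epsilon_{34},\qquad v_1=-\epsilon_{13}\epsilon_{24},\qquad v_2=\epsilon_{14}\epsilon_{23}.$$
These three unit vectors sum to zero by the Plücker relation. Their pairwise inner products are therefore $-\frac12$, and (3.3) equals $w_\pi(\sigma)$. $\square$

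The negative weight is an instance of the quaternion Wick calculus of Bryc and Pierce [3]. The next lemma controls the resulting signed sums. Its first part is a real analogue of the positivity behind Rains's shadow inequalities [11].

For a color $c$, with the other colors $c'<c''$, let $\mathcal K_c$ be the convex cone generated by $e_c$, $e_{c'}+e_{c''}$, and $e_{c'}-e_{c''}$.

**Lemma 3.2 (Positivity and monotonicity).**

1. *If all arguments lie in the same cone $\mathcal K_c$, then $\mathsf T\ge0$.*
2. *Let $a\in\mathbb R^3_+$ have decreasing rearrangement $a^\downarrow$, and let $a'\in\mathbb R^3_+$ be decreasing. If each partial sum of $a^\downarrow$ is at most the corresponding partial sum of $a'$, then*
$$\mathsf T(e_0,a,\dots,a)\le\mathsf T(e_0,a',\dots,a').$$

*Proof.* By multilinearity, it suffices to prove the first claim for generators. By (3.1) and color symmetry, the value is then $2^{|K|}b_{K,J}$. Here $K$ is the set of modes not carrying $e_c$, and $J$ is the set carrying the difference.

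For the second claim, note that a decreasing nonnegative vector lies in all three cones. Permuting colors gives $\mathsf T(e_0,a,\dots,a)=\mathsf T(e_c,a^\downarrow,\dots,a^\downarrow)$ for some $c$. The vector $e_0-e_c$ lies in one of the cones, so replacing $e_c$ by $e_0$ does not decrease the value.

Next, $a'-a^\downarrow$ is a nonnegative combination of $e_0-e_1$, $e_1-e_2$, and $e_2$, each of which lies in one of the cones. Replace $a^\downarrow$ by $a'$ one argument at a time and apply the first claim. $\square$

## 4 Fixed orders: the cost of noncommutativity

Two tensors will show that our bounds are sharp. One is $\mathcal Q_\pi$. The other is the normalized tensor $\mathcal C$ of the product of $m$ complex numbers, viewed as a real multilinear map on $\mathbb R^2$.

**Lemma 4.1 (Multiplication tensors).** *For $\mathcal A=\mathcal Q_\pi$,*
$$\mathbb EY_{\mathbb R}^2=(\tfrac32)^m,\qquad \mathbb EY_{\mathbb C}^2=\tfrac34(\tfrac32)^m+\tfrac14(\tfrac12)^m,$$
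$$\mathbb EY_\pi^2=\tfrac12(\tfrac32)^m+\tfrac12(\tfrac34)^m,\qquad \mathbb EY_{\rm pool}^2=(\tfrac98)^m.$$
*For $\mathcal A=\mathcal C$ and every $\pi$,*
$$\mathbb EY_\pi^2=\tfrac34(\tfrac32)^m+\tfrac14(\tfrac12)^m,\qquad \mathbb EY_{\rm pool}^2=(\tfrac54)^m.$$

*Proof.* For $\mathcal Q_\pi$, insert $T_\sigma=w_\pi(\sigma)$ into Theorem 3.1. On the plane spanned by the $v_c$, we have $\sum_c\Pi_c=\frac32I$ and $(\sum_cp_c\Pi_c)v_0=\frac98v_0$. This gives the real and pooled values.

The complex value is half the trace of the $d$th power of the $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $-\frac12$. The quaternion value is one third of the trace of the $d$th power of the $3\times3$ matrix with diagonal entries $1$ and off-diagonal entries $\frac14$.

The complex sample corresponds to $\mathcal Q=\mathcal C$ in (3.2). That formula is symmetric in its two tensors, so $\mathbb EY_\pi^2(\mathcal C)=\mathbb EY_{\mathbb C}^2(\mathcal Q_\pi)$. Finally, the complex modulus is multiplicative, so $Y_{\rm pool}(\mathcal C)$ is a product of $m$ independent copies of $\chi_8^2/8$. $\square$

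**Theorem 4.2 (Sharp bound for a fixed order).** *For every tensor and every $\pi$,*
$$\mathbb EY_{\rm pool}^2\le\mathbb EY_\pi^2\le(\tfrac43)^{m-1}\,\mathbb EY_{\rm pool}^2.$$
*For $\mathcal A=\mathcal Q_\pi$, we have $\mathbb EY_\pi^2\ge\frac12(\frac43)^m\,\mathbb EY_{\rm pool}^2$.*

*Proof.* The lower bound follows from Theorem 2.1. In the notation of (2.2),
$$\mathbb E(Y_\pi^2\mid M)=(\operatorname{tr}G)^2+\tfrac12\|G\|_F^2,\qquad \mathbb E(Y'^2\mid M)=(\operatorname{tr}G)^2+\tfrac12\|\operatorname{Re}G\|_F^2.$$
The four positive semidefinite matrices $\bar\iota_lG\iota_l$ have nonnegative real inner products, so $\|\operatorname{Re}G\|_F^2\ge\frac14\|G\|_F^2$. Since $\|G\|_F\le\operatorname{tr}G$, the ratio of the two conditional moments is at most $\frac32/\frac98=\frac43$.

Iterate as in the proof of Theorem 2.1. In the last step $G$ is real and the ratio is one. The final assertion follows from Lemma 4.1. $\square$

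One quaternion sample uses as many real Gaussian vectors as two complex samples or four real samples. For rank-one tensors, it has the smallest variance at this budget [7, Section 3]. The conclusion does not extend to all tensors.

**Corollary 4.3 (Failure at equal budget).** *For every $d\ge3$ and every $\pi$, the tensor $\mathcal Q_\pi$ satisfies*
$$\operatorname{Var}Y_\pi>\tfrac12\operatorname{Var}Y_{\mathbb C},\qquad \operatorname{Var}Y_\pi>\tfrac14\operatorname{Var}Y_{\mathbb R}.$$
*As $d\to\infty$, $\operatorname{Var}Y_\pi/\operatorname{Var}Y_{\mathbb C}\to\frac23$ and $\operatorname{Var}Y_\pi/\operatorname{Var}Y_{\mathbb R}\to\frac12$.*

*Proof.* By Lemma 4.1, the inequalities read
$$(\tfrac32)^m+4(\tfrac34)^m-2^{-m}>4,\qquad(\tfrac32)^m+2(\tfrac34)^m>3.$$
They hold for $m=2,3$ by substitution, and for $m\ge4$ because $(\frac32)^m>5$. The limits follow from the same lemma. $\square$

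## 5 Random orders: sharp moment bounds

Let $\bar w(\sigma)$ be the average of $w_\pi(\sigma)$ over $\pi$. This is an average over all cyclic orders of $[d]$, so it is invariant under permutations of all $d$ modes and of the colors.

Identify the plane spanned by the $v_c$ with $\mathbb R^2$, taking $v_0$ as the first basis vector. For $x=(x_0,x_1,x_2)$, put
$$X(x)=\sum_cx_c\Pi_c=\begin{pmatrix}f&h\\h&g\end{pmatrix},$$
where
$$f=x_0+\frac{x_1+x_2}4,\qquad g=\frac{3(x_1+x_2)}4,\qquad h=\frac{\sqrt3(x_1-x_2)}4 .$$
Let $\xi$ be uniform on the unit sphere of $\mathbb C^2$, and set $a_c=|v_c^T\xi|^2$. Each $a_c$ is uniform on $[0,1]$, and $a_0+a_1+a_2=\frac32$. Define $H_m(x)=(m+1)\,\mathbb E(a\cdot x)^m$.

**Lemma 5.1 (Averaged weights).** *We have*
$$\sum_{\sigma_1=0}\bar w(\sigma)\prod_{j\ge2}x_{\sigma_j}=\sum_{i+j+2t=m}\binom{i+t}{t}\binom{j+t-1}{j}f^ig^jh^{2t}=H_m-gH_{m-1},\tag{5.1}$$
*where $\binom{-1}{0}=1$. Consequently,*
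$$\mathbb EY_{\rm sh}^2\le d\;\mathbb E_\xi\,\mathsf T(e_0,a,\dots,a).\tag{5.2}$$

*Proof.* By (3.3), the left side of (5.1) is $v_0^TX(x)^mv_0$. Expand this entry over walks on two states. A walk with $t$ excursions to the second state distributes its $i$ factors $f$ among $t+1$ places and its $j$ factors $g$ among $t$ places. This gives the middle expression.

Next,
$$a\cdot x=\xi^*X\xi=\alpha f+(1-\alpha)g+2\sqrt{\alpha(1-\alpha)}\,h\cos\theta,$$
where $\alpha=a_0$ and $\theta$ are independent and uniform on $[0,1]$ and $[0,2\pi]$. The Beta integral yields
$$H_m=\sum_{i+j+2t=m}\binom{i+t}{t}\binom{j+t}{j}f^ig^jh^{2t}.$$
Pascal's identity completes the proof of (5.1).

A symmetric weight function on $\{0,1,2\}^m$ is determined by its generating polynomial. A product of $m$ linear forms corresponds to the symmetrized tensor product of their coefficient vectors. The coefficient vectors of $f$, $g$, and $h$ lie in $\mathcal K_0$, and $gH_{m-1}$ is a nonnegative combination of products of these forms. By Lemma 3.2(1), its weights have a nonnegative sum against the $T_\sigma$. Dropping this term gives (5.2). $\square$

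**Theorem 5.2 (Minimax optimality of a random order).** *For every tensor,*
$$\mathbb EY_{\rm sh}^2\le5\,(\tfrac65)^m\,\mathbb EY_{\rm pool}^2.$$
*For $\mathcal A=\mathcal C$, every order satisfies $\mathbb EY_\pi^2\ge\frac34(\frac65)^m\,\mathbb EY_{\rm pool}^2$.*

*Proof.* Put $\kappa=\max\{1,(6-4\min_ca_c)/5\}$. The partial sums of $a^\downarrow$ are at most $1$, $\frac32-\min_ca_c$, and $\frac32$. Those of $\kappa p$ are $\kappa$, $\frac54\kappa$, and $\frac32\kappa$. Hence Lemma 3.2(2) gives
$$\mathsf T(e_0,a,\dots,a)\le\kappa^m\,\mathbb EY_{\rm pool}^2 .$$
Since each $a_c$ is uniform,
$$d\,\mathbb E\kappa^m\le d+3d\int_0^{1/4}\Big[\Big(\frac{6-4\alpha}5\Big)^m-1\Big]d\alpha=\frac92\Big(\frac65\Big)^m+\frac{d-15}4\le5\Big(\frac65\Big)^m.$$
Now apply (5.2). The lower bound follows from Lemma 4.1. $\square$

Therefore no rule for choosing the order improves this worst-case guarantee by more than a factor $20/3$, even if the rule knows the tensor.

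**Corollary 5.3 (Largest effect of the order).** *For every nonzero tensor and all orders $\pi,\pi'$,*
$$\mathbb EY_\pi^2/\mathbb EY_{\pi'}^2\le(\tfrac43)^{m-1}.$$
*For $\mathcal A=\mathcal Q_\pi$, some order $\pi'$ makes this ratio at least $(\frac43)^m/(2d)$.*

*Proof.* The upper bound follows from Theorem 4.2. For $\mathcal Q_\pi$, (3.3) gives $\mathsf T(e_0,a,\dots,a)=v_0^TX(a)^mv_0$.

Every real unit vector $\eta$ satisfies $\sum_c(v_c^T\eta)^4=\frac98$. Since $a_c=v_c^T\operatorname{Re}(\xi\xi^*)v_c$, convexity gives $\sum_ca_c^2\le\frac98$. By Cauchy–Schwarz,
$$\eta^TX(a)\eta=\sum_ca_c(v_c^T\eta)^2\le\tfrac98 .$$
Thus (5.2) gives $\mathbb EY_{\rm sh}^2\le d(\frac98)^m$, and some order does at least as well as the average. Compare with $\mathbb EY_\pi^2\ge\frac12(\frac32)^m$. $\square$

## 6 Equal-budget comparison for all tensors

We now show that shuffling removes the failure in Corollary 4.3.

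A partition $\mathcal P$ of $[d]$ into two or three classes corresponds to exactly two colorings in which a prescribed class has color $0$. The constant coloring contributes $\|\mathcal A\|_F^4$. Hence Theorem 3.1 becomes
$$\operatorname{Var}Y_{\rm sh}=\sum_{\mathcal P}2\bar w(\mathcal P)T_{\mathcal P},\qquad \operatorname{Var}Y_{\mathbb R}=\sum_{\mathcal P}2T_{\mathcal P},\qquad \operatorname{Var}Y_{\mathbb C}=\sum_{\{K,K^c\}}P_K.\tag{6.1}$$
The last sum runs over partitions into two classes.

For a nonempty proper subset $K$, write $k=|K|$ and $s=d-k$. Let $S(K)$ be the part of the first sum in (6.1) in which $K^c$ is a class. For $s\le d-2$, put
$$I_s=\int_0^1\alpha^s(\tfrac32-\alpha)^{d-s-2}d\alpha\le\frac{(3/2)^{d-1}}{(d-1)\binom{d-2}{s}}.\tag{6.2}$$
The bound follows by extending the integral to $[0,\frac32]$.

**Lemma 6.1 (Contribution of one class).** *We have*
$$S(K)=\sum_t\ \sum_{|J|=2t}\omega_{s,t}\,b_{K,J},$$
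*where $\omega_{s,0}=2^{-k}$ and, for $1\le t\le k/2$,*
$$\omega_{s,t}=t\binom{2t}{t}\Big(\frac34\Big)^t\int_0^1\alpha^{s+t-1}(1-\alpha)^{t-1}(\tfrac32-\alpha)^{k-2t}d\alpha\le\frac38(k+2)I_s.\tag{6.3}$$
*Moreover,*
$$\sum_{\mathcal P\ni K^c}2|\bar w(\mathcal P)|\le\frac{2d}{s}\,\frac{(3/2)^d}{\binom ds}.\tag{6.4}$$

*Proof.* By symmetry of $\bar w$, we may assume $1\notin K$. By (3.1), the coefficient of $b_{K,J}$ in $S(K)$ is $\sum_{V\subseteq K}(-1)^{|J\cap V|}\bar w(\sigma)$, which depends only on $s$ and $|J|=2t$. Call it $\omega_{s,t}$.

Put $y=x_1+x_2$ and $z=x_1-x_2$. The coefficient of $x_0^{s-1}y^{k-2t}z^{2t}$ on the left side of (5.1) is
$$\frac{m!}{(s-1)!\,(k-2t)!\,(2t)!}\;2^{-k}\omega_{s,t}.$$
For $t=0$, compare with $f^m=(x_0+y/4)^m$. For $t\ge1$, the Beta integral writes the terms of (5.1) containing $h^{2t}$ as
$$\frac{m!\,h^{2t}}{t!\,(t-1)!\,(m-2t)!}\int_0^1\alpha^t(1-\alpha)^{t-1}\big(\alpha f+(1-\alpha)g\big)^{m-2t}d\alpha .$$
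Substituting $h^2=3z^2/16$ and $\alpha f+(1-\alpha)g=\alpha x_0+(\frac32-\alpha)y/2$ gives the formula in (6.3). The inequality in (6.3) follows from
$$3\alpha(1-\alpha)\le(\tfrac32-\alpha)^2,\qquad t\binom{2t}{t}4^{-t}\le\frac{t+1}4,$$
the second of which holds by induction on $t$.

Both $H_m$ and $gH_{m-1}$ have nonnegative coefficients in $x$. Thus $\bar w=U-U'$, where $U(\sigma)=d\,\mathbb E\prod_{j\ge2}a_{\sigma_j}$ and $U'\ge0$. Since $\sum_V\bar w=2^{-k}>0$,
$$\sum_V|\bar w|\le2\sum_VU=2d\int_0^1\alpha^{s-1}(\tfrac32-\alpha)^kd\alpha .$$
Extending the integral to $[0,\frac32]$ proves (6.4). $\square$

**Theorem 6.2 (Equal-budget comparison).** *Let $d\ge2$. The inequality*
$$\operatorname{Var}Y_{\rm sh}\le\tfrac12\operatorname{Var}Y_{\mathbb C}\tag{6.5}$$
*holds for all real tensors of order $d$ if and only if $d\notin\{3,4\}$. For every $d$ and every tensor,*
$$\operatorname{Var}Y_{\rm sh}\le\Big(\frac14+\frac{10}d\Big)\operatorname{Var}Y_{\mathbb R}.\tag{6.6}$$

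*Proof.* For $d=2$, (6.1) gives equality in (6.5). We treat the other orders in three ranges.

*Case 1: $d\ge19$.* The partitions with a class larger than $2d/3$ contribute $\sum_{1\le|K|<d/3}S(K)$. For $2\le k<d/3$, the inequality $\alpha^2(3-2\alpha)\le1$ gives $I_s\le2^{2-k}/(d-3k+5)$. Since $d\ge3k+1$, (6.3) yields
$$\omega_{s,t}\le\frac{(k+2)(3k+1)}{2^{k+2}\,d}\le\frac2d\qquad(t\ge1).$$

In every other partition, a largest class has size in $[d/3,2d/3]$. By (3.1), $|T_{\mathcal P}|$ is at most the value of $P$ on that class. By (6.4), the total coefficient assigned in this way to a pair $\{K,K^c\}$ is at most
$$2\Big(\frac ds+\frac dk\Big)\frac{(3/2)^d}{\binom ds}\le\frac{9\,(3/2)^d}{\binom d{\lceil d/3\rceil}}\le\frac9d .$$
To verify the last inequality, we compare $d(3/2)^d$ with $\binom d{\lceil d/3\rceil}$. For $d=19,20,21$, the first is below $42120$, $66506$, $104746$, and the second equals $50388$, $77520$, $116280$. When $d$ increases by $3$, the first grows by a factor less than $4$. The second grows by a factor of at least $4$, by Vandermonde's identity.

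Combining these estimates gives
$$\operatorname{Var}Y_{\rm sh}\le\sum_{1\le|K|<d/3}2^{-|K|}b_{K,\emptyset}+\frac9d\Big(\operatorname{Var}Y_{\mathbb C}-\sum_{1\le|K|<d/3}b_{K,\emptyset}\Big).\tag{6.7}$$
The bracket is nonnegative and $9/d<\frac12$, so (6.5) follows.

For (6.6), group the partitions in (6.1) by the class containing a given mode $j$. By (3.1),
$$\operatorname{Var}Y_{\mathbb R}=\sum_{\emptyset\ne K\not\ni j}2^{|K|}b_{K,\emptyset}.$$
Averaging over $j$ gives
$$\operatorname{Var}Y_{\mathbb R}=\sum_{K\ne\emptyset}\Big(1-\frac{|K|}d\Big)2^{|K|}b_{K,\emptyset}.$$
Hence the first sum in (6.7) is at most $\frac d{4(d-1)}\operatorname{Var}Y_{\mathbb R}$. Since $\operatorname{Var}Y_{\mathbb C}\le\operatorname{Var}Y_{\mathbb R}$ by Theorem 2.1, (6.6) follows.

*Case 2: $5\le d\le18$.* Give a class of size $s$ the weight $\beta_s=(s-1)/(d-3)$. The weights of three classes sum to $1$, and those of two classes sum to $1+1/(d-3)$. Therefore
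$$\operatorname{Var}Y_{\rm sh}=\sum_K\beta_{d-|K|}S(K)-\frac1{d-3}\sum_{\{K,K^c\}}2\bar w(\{K,K^c\})\,P_K .$$
For a two-class partition, the number of color changes is even, so $\bar w>0$. If one class is a singleton, then $\beta_1=0$ and the pair contributes exactly $\frac12P_K$.

For $2\le s\le d-2$, put $\gamma_s=\beta_s\max_t\omega_{s,t}$. It suffices to prove
$$\gamma_s+\gamma_{d-s}-\frac{2\bar w(\{K,K^c\})}{d-3}\le\frac12.\tag{6.8}$$

We first show that $\gamma_s\le\frac14$ for $7\le d\le18$. The term $t=0$ is at most $\frac14$, because $\beta_s\le1$ and $k\ge2$. For $t\ge1$, (6.3) gives
$$\beta_s\omega_{s,t}\le\frac{3(s-1)(k+2)}{8(d-3)}\,I_s.$$
For $s=2$, (6.2) bounds this by
$$\rho_2(d)=\frac{3d\,(3/2)^{d-1}}{8(d-3)(d-1)\binom{d-2}2}.$$
This function is log-convex in $d$, with $\rho_2(6)<0.19$ and $\rho_2(18)<0.22$.

For $s\ge3$, use $(s-1)(k+2)\le(d+1)^2/4$ and the convexity of $s\mapsto I_s$. As $I_{d-2}=1/(d-1)$, we obtain
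$$\beta_s\omega_{s,t}\le\frac{3(d+1)^2}{32(d-3)}\max\Big\{I_3,\frac1{d-1}\Big\}.$$
The term with $1/(d-1)$ is at most $\frac14$ for $d\ge7$. For $d=7$, we have $I_3=\frac{31}{240}<\frac16$. For $8\le d\le18$, (6.2) bounds the term with $I_3$ by
$$\rho_3(d)=\frac{3(d+1)^2(3/2)^{d-1}}{32(d-3)(d-1)\binom{d-2}3}.$$
This function is also log-convex, with $\rho_3(8)<0.19$ and $\rho_3(18)<0.24$. Thus (6.8) holds for $7\le d\le18$.

For $d=6$, we have $\gamma_2<0.19$, and (6.3) gives $\gamma_3=\frac7{40}$ and $\gamma_4=\frac3{10}$. So (6.8) holds.

For $d=5$, (6.3) gives $\gamma_2=\frac3{16}$ and $\gamma_3=\frac38$. Two given modes are adjacent in half of the cyclic orders, so $2\bar w=\frac14+\frac1{16}=\frac5{16}$. The left side of (6.8) is then $\frac{13}{32}$.

*Case 3: $d\in\{3,4\}$.* If $\mathcal P$ has two classes and one is a singleton, then $2\bar w=\frac12$. For $d=3$, the remaining partition has $2\bar w=-\frac14$. For $d=4$, the remaining two-class partitions have $2\bar w=\frac38$, and the three-class partitions have $2\bar w=-\frac18$. In both cases, (6.1) gives
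$$\operatorname{Var}Y_{\rm sh}-\tfrac12\operatorname{Var}Y_{\mathbb C}=2^{-m}\Big(\sum_{j=1}^dP_{\{j\}}-\tfrac12\operatorname{Var}Y_{\mathbb R}\Big).$$

Take the normalized tensor of the octonion product $y_2y_3$ for $d=3$, and of $(y_2y_3)y_4$ for $d=4$. Multiplication by a unit octonion is orthogonal, so $B_{\{j\}}=I/8$ and $P_{\{j\}}=\frac18$ for every $j$. The octonion norm is multiplicative, so $\operatorname{Var}Y_{\mathbb R}=(\frac54)^m-1$. The displayed difference equals $\frac3{128}$ for $d=3$ and $\frac3{1024}$ for $d=4$. Hence (6.5) fails.

Finally, (6.6) for $5\le d\le18$ follows from (6.5) and Theorem 2.1. For $d\le4$, it follows from Theorem 2.1 alone. $\square$

The constants $\frac12$ and $\frac14$ cannot be lowered for any $d$. Let $n_2=1$, let $A_{(1)}$ be an identity matrix normalized to unit Frobenius norm, and let $n_3,\dots,n_d\to\infty$. Among the colorings with $\sigma_1=0$, only those with $\sigma_3=\cdots=\sigma_d=0$ survive. The real, complex, and quaternion variances then tend to $2$, $1$, and $\frac12$.

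## 7 Conclusion

The order of contraction, which has no effect at rank one, can change the second moment of a quaternion probe by $(4/3)^{d+o(d)}$ and by no more. A uniformly random order needs no information about the tensor. It attains the smallest possible worst-case loss against real pooling, up to a constant factor. For $d\ge5$, it also extends the equal-budget advantage over complex probes from rank-one tensors to all tensors, which no fixed order does.

As in [7], the budget counts Gaussian vectors and not arithmetic operations. Shuffling also requires an oracle that accepts any order. This is immediate for CP and sparse representations, but may be costly for a tensor train.

For a fixed order, the supremum of $\operatorname{Var}Y_\pi/\operatorname{Var}Y_{\mathbb C}$ over all $d$ and all nonzero tensors lies in $[\frac23,1]$, by Corollary 4.3 and Theorem 2.1. Its exact value remains open.
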